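# How Much of the High-degree Part of a Graph Can Be Forgotten? A Threshold for Random-walk Proximities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarkar and Moore showed that turning all nodes of degree at least $k$ into sinks changes degree-normalized personalized pagerank at the other nodes by at most $1/k$. Edges between such nodes therefore need not be stored. We determine, up to polylogarithmic factors, how far this guarantee can be improved for simple unweighted undirected graphs on $n$ nodes and restart probability $\alpha\le 1/2$. The limit is $\alpha/k^2$. Scores with error below $\alpha/(16k^2)$ identify a $k$-regular graph completely, so no information can be discarded. If the error may be larger by a polylogarithmic factor, then in every graph the high-degree core can be replaced by $\tilde O(n)$ bits, however many edges it has and however poorly it expands. Consequently the optimal size of a summary with additive error $\epsilon\le\alpha/200$ is $\tilde\Theta(\min\{n^2,n\sqrt{\alpha/\epsilon}\})$. For effective resistances in connected graphs, with additive error $\eta\le 1/200$, it is $\tilde\Theta(\min\{n^2,n/\sqrt\eta\})$. The earlier bounds for general graphs that we know of grow at least linearly in $1/\epsilon$ or $1/\eta$. Our results concern storage, not query time.

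## 1 Introduction

Nearest-neighbor search with random-walk proximities becomes difficult when a graph outgrows main memory. Sarkar and Moore [15] trace much of the difficulty to high-degree nodes, and propose stopping every walk that reaches one. With degree threshold $k$, their Lemma 3.4 bounds the loss in degree-normalized personalized pagerank by $1/k$. The transformed graph never uses an edge between two high-degree nodes, so their lemma is also a compression theorem.

Their analysis of sinks is tight, as a star shows. But sinks are only one way to discard information. If the high-degree part of a graph may be replaced by an arbitrary short string, how small can the error be?

Our first result is a lower bound. Any two distinct $k$-regular graphs differ in some score by at least $\alpha(1-\alpha)/(4k^2)$. A summary with less than half this error is a lossless encoding. The proof is short.

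Our second and main result shows that this is the true limit. Store the edges outside the high-degree core, which number at most twice as many as the sink transform uses. Then $\tilde O(n)$ further bits give every score to within $\tilde O(\alpha/k^2)$, for all $\alpha\le1/2$ at once. The same bits give every effective resistance to within $\tilde O(1/k^2)$. For $k$-regular graphs, a polylogarithmic change in accuracy thus separates needing the entire graph from needing polylogarithmically many bits per node.

On expanders, the degrees alone are known to give resistances to this accuracy [13]. The difficulty lies in general graphs, where a current can cross many dense regions and pick up an error of order $1/k^2$ in each. We prevent this accumulation with a hierarchy of random sinks, placed at artificial cluster centers.

Section 2 gives background. Section 3.1 describes a simple improvement on sinks, and section 3.2 proves the lower bound. Sections 3.3–3.5 construct the matching summary. Section 4 derives the optimal sizes. The longer proofs are in the appendix.

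## 2 Background and Related Work

The input graph $G$ is simple, unweighted and undirected, with $n$ nodes, none isolated. Its degree, adjacency and Laplacian matrices are $D_G,A_G,L_G$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $a\le Cb\log^C n$ for an absolute constant $C$. For a vector or matrix $X$ we put $\|X\|_M^2=\operatorname{tr}X^\top MX$.

A *summary* is a bit string from which a fixed decoder answers all queries without seeing the graph. The decoder has unlimited time and exact arithmetic.

**PERSONALIZED PAGERANK.** Let $PPV(i,j)=\alpha\sum_{t\ge0}(1-\alpha)^t(D_G^{-1}A_G)^t(i,j)$. The score used for ranking in [15] is

$$g_\alpha(i,j)=\frac{PPV(i,j)}{\deg j}=s\,(L_G+sD_G)^{-1}(i,j),\qquad s=\frac{\alpha}{1-\alpha}.\tag{1}$$

At most $1/\epsilon$ entries per row exceed $\epsilon$, so $\tilde O(n/\epsilon)$ bits suffice for one $\alpha$. Sarlós et al. [16] give summaries of this size, and lower bounds for unnormalized scores on directed graphs.

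**EFFECTIVE RESISTANCE.** In a connected graph, the resistance $R(i,j)$ is the commute time divided by the sum of the degrees. Relative error $\delta$ is achievable with $\tilde O(n/\delta^2)$ bits [17]. Following [5], this was improved to $\tilde O(n/\delta)$ by Jambulapati and Sidford [10] and by Chu et al. [2]. On expanders, fast queries are also possible [8, 12].

For additive error $\eta$, these results give $\tilde O(nR_{\max}/\eta)$ bits. In a $k$-regular graph the largest resistance $R_{\max}$ is at least $1/k$, and it can be far larger. So at $\eta=1/k^2$ these bounds give no compression.

The closest result to ours is due to von Luxburg, Radl and Hein [13, Proposition 5]. For connected non-bipartite graphs of minimum degree $k$ and spectral gap $\lambda$, they prove
$$R(i,j)=1/\deg i+1/\deg j+O(1/(\lambda k^2)),\qquad i\ne j.$$
We remove the dependence on $\lambda$ by storing polylogarithmically many bits per node. Recovering a graph from its proximities is studied by Hoskins et al. [9].

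**ELECTRICAL NETWORKS.** A *network matrix* is a weighted Laplacian plus a nonnegative diagonal. The diagonal gives conductances to a ground node $\bot$, where all functions vanish and $e_\bot=0$. Let $M$ be a positive definite network matrix. Its walk moves in proportion to conductance and ends at $\bot$. Its resistances are $R(x,y)=\|e_x-e_y\|^2_{M^{-1}}$.

For a node set $T$, let $\Gamma_T$ be the inverse of the principal submatrix outside $T$, padded with zeros. Let $h_{x,T}(z)$ be the probability that $z$ is the first node of $T$ visited from $x$, counting time zero. We use four standard facts.

* **(N1)** $\Gamma_T\ge0$ entrywise, and $M\Gamma_Te_x=e_x-h_{x,T}$. Hence $M^{-1}(x,y)=\Gamma_T(x,y)+h_{x,T}^\top M^{-1}h_{y,T}$.
* **(N2)** $\Gamma_Te_x$ is largest at $x$. For $S$ disjoint from $T$, we have $\Gamma_Te_a=\Gamma_{T\cup S}e_a+\sum_{v\in S}h_{a,T\cup S}(v)\Gamma_Te_v$.
* **(N3)** If $\phi=\Gamma_Te_a$, then $|\phi(x)-\phi(y)|\le R(x,y)\Pr_a[\text{the walk visits }\{x,y\}\text{ strictly before }T\cup\{\bot\}]$.
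* **(N4)** If $0\preceq\Sigma\preceq cM$ and $\Sigma$ has rank at most $N$, then $\operatorname{tr}(\Sigma M^{-1})\le cN$.

Fact (N3) follows from (N2): the numbers $\Gamma_T(x,x)-\Gamma_T(x,y)$ and $\Gamma_T(y,y)-\Gamma_T(x,y)$ are nonnegative and sum to at most $R(x,y)$.

**TOOLS.** Every weighted graph on $n$ nodes has a reweighted subgraph with $O(n)$ edges whose Laplacian is between $0.9$ and $1.1$ times the original [1]. Our original weights are positive integers at most $n$. Rounding the new weights up to multiples of $0.1$ gives factors $4/5$ and $6/5$, with $O(n\log n)$ bits. We call the result a *sparsifier*. We also use Cheeger's inequality: conductance $\Phi$ implies normalized spectral gap at least $\Phi^2/2$ [3].

Several other ingredients are borrowed:

* finding expanders by maximizing a weighted density [11];
* replacing expanders by simpler graphs, as in [4];
* nested random samples [18], and cutting walks short with random terminals [7];
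* sampled matrix products [6] and Maurey's averaging argument [14];
* combining a sparsifier with a sampled Laplacian to approximate an inverse [10].

## 3 Proposed Work

Let $m_k$ be the number of edges with an endpoint of degree less than $k$. These are the edges used by the sink transform with threshold $k$.

### 3.1 Sink Edges in Place of Sink Nodes

Two leaves of a star with $k$ leaves have score $(1-\alpha)^2/((2-\alpha)k)$. This drops to zero when the hub becomes a sink, so error of order $1/k$ is inherent in that transform. It is better to stop the walk when it crosses an edge of the core.

Let $H$ be what remains after repeatedly deleting nodes of current degree less than $k/4$. Write $D,A,L$ for the matrices of $H$ and $d_x$ for its degrees. Let $p_x=Ae_x/d_x$ be the uniform distribution on the $H$-neighbors of $x$.

Split $M=L_G+sD_G$ as $M_0+L$, and put
$$\Gamma=M^{-1},\qquad K=(M_0+D)^{-1}.$$
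The matrix $K$ depends only on the degrees and the edges outside $H$. Since $K\ge0$ and $(M_0+D)\mathbf 1\ge D\mathbf 1$, the matrix $KD$ is nonnegative with row sums at most one.

**Lemma 3.1.** *At most $2m_k$ edges lie outside $H$. For all $i,j$ and $\alpha\in(0,1)$,*
$$0\le g_\alpha(i,j)-sK(i,j)\le16/k^2.$$

*Proof.* Suppose $m'$ edges lie outside $H$. Charge each to the node whose deletion removed it. Nodes of original degree less than $k$ receive at most $m_k$ charges. Every other deleted node is charged for less than a quarter of its original degree. The original degrees of deleted nodes sum to at most $2m'$, so $m'\le m_k+m'/2$.

Next, $\Gamma-K=KA\Gamma$. The error is therefore a subprobability mixture of the numbers
$$s\,p_x^\top\Gamma e_j=\sum_y p_x(y)\frac{PPV(j,y)}{\deg y}\in[0,16/k^2].\qquad\square$$

### 3.2 A Lower Bound for Every Summary

**Theorem 3.2.** *Let $G\ne G'$ be $k$-regular graphs on the same nodes. For each $\alpha\in(0,1)$, some score differs between them by at least $\alpha(1-\alpha)/(4k^2)$. If both are connected, some resistance differs by at least $1/(2k^2)$.*

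*Let $k\ge3$ and let $n\ge4k$ be a multiple of $2k$. Then summaries of connected $k$-regular graphs need $\Omega(nk\log(n/k))$ bits to achieve score error below $\alpha(1-\alpha)/(8k^2)$, or resistance error below $1/(4k^2)$.*

*Proof.* We use the strong monotonicity of matrix inversion. Put $S=kI-(1-\alpha)A_G$, so that $g_\alpha=\alpha S^{-1}$. Define $S'$ likewise, and let $\Delta=S-S'$. Since $S,S'\preceq2kI$,
$$\operatorname{tr}\Delta(S'^{-1}-S^{-1})=\operatorname{tr}\Delta S'^{-1}\Delta S^{-1}\ge\|\Delta\|_F^2/(4k^2).$$
If the graphs differ in $f$ edges, then $\Delta$ has $2f$ nonzero entries, each $\pm(1-\alpha)$. So some entry of $S'^{-1}-S^{-1}$ has magnitude at least $(1-\alpha)/(4k^2)$.

For resistances, apply the same inequality to the two Laplacians on $\mathbf 1^\perp$. The left side becomes a signed sum of $f$ resistance differences. The right side is $f/(2k^2)$.

It remains to count graphs. Take $k$ left groups and $k$ right groups, each with $b=n/(2k)$ nodes. Join every left group $i$ to every right group $j$ by a perfect matching. Use the identity when $i=1$ or $j=1$, and a cyclic shift when $i=j=2$. This ensures connectivity. The remaining matchings give $(b!)^{k^2-2k}$ graphs, all of which need different summaries. $\square$

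### 3.3 A Summary that Meets the Lower Bound

**Theorem 3.3.** *For every $G$ and $k\ge1$ there is one summary of $O(m_k\log n)+\tilde O(n)$ bits that determines*

* *$g_\alpha(i,j)$ within $\tilde O(\alpha/k^2)$, for all $i,j$ and all $\alpha\in(0,1/2]$;*
* *$R(i,j)$ within $\tilde O(1/k^2)$, for all $i,j$ in the same component.*

The factor $\alpha$ is the essential gain over Lemma 3.1. That lemma estimates $\Gamma$ only within $16/(sk^2)$, which says nothing about resistances as $s\to0$. Theorem 3.3 follows, by interpolation in $s$, from a statement that allows an arbitrary surrounding network.

**Theorem 3.4.** *Let $H$ be a simple graph of minimum degree at least $k\ge1$ on a known set $V$ of $n$ nodes, with Laplacian $L$. Let $M_0$ be a network matrix on a superset of $V$, with $M=M_0+L$ positive definite. There is a string of $\tilde O(n)$ bits which, together with $M_0$, determines every entry of $\Gamma=M^{-1}$ within $\tilde O(1/k^2)$.*

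We begin with two reductions. First, we may assume that $V$ is the whole node set. Indeed, apply (N1) with $T=V$. Both $\Gamma_V$ and the subprobability vectors $h_{x,V}$ depend only on $M_0$. The block of $\Gamma$ on $V$ is $(M_0'+L)^{-1}$, where $M_0'$ is the Schur complement of $M_0$, again a known network matrix.

Second, store the degrees, and define $K$ and $p_x$ as in section 3.1. Then
$$\Gamma=K+KAK+KA\Gamma AK=K+(KD)\Big[\frac{A_{xy}}{d_xd_y}+p_x^\top\Gamma p_y\Big]_{x,y}(KD)^\top.\tag{2}$$
The first term in the brackets is at most $1/k^2$, and $KD$ is substochastic. So it suffices to encode the numbers $p_x^\top\Gamma p_y$.

### 3.4 A Clustered Representation with Centers

**Lemma 3.5.** *$H$ contains edge-disjoint subgraphs $H_z$, indexed by a set $Z$ of size $1\le N\le64n/k$, with the following properties. Write $d_{zy}$ for the degree of $y$ in $H_z$, and put $\mathrm{vol}_z=\sum_yd_{zy}$ and $\mu_z(y)=d_{zy}/\mathrm{vol}_z$.*

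1. *Each node $y$ of $H_z$ has $d_{zy}\ge d_y/8$. Also $\mathrm{vol}_z\ge k^2/64$.*
2. *For all $\chi$, $\ \sum_yd_{zy}(\chi(y)-\mu_z^\top\chi)^2\lesssim\|\chi\|^2_{L_{H_z}}$.*
3. *The adjacency matrix $A'$ of the leftover edges satisfies $D-A'\succeq D/8$.*

We store the at most $8n$ nonzero numbers $d_{zy}$. Now treat each $z\in Z$ as a new node, called a *center*. Replace $H_z$ by a star with conductance $d_{zy}$ on edge $zy$, and keep the leftover edges. Let $\hat L$ be the resulting Laplacian on $V\cup Z$, and let $\hat M=M_0+\hat L$. The decoder does not know $\hat L$, because there may be many leftover edges.

Let $J$ extend a function from $V$ to $V\cup Z$ by $(J\chi)(z)=\mu_z^\top\chi$. Thus $J^\top e_z=\mu_z$. The inequality $(a-b)^2\le2a^2+2b^2$ and property 2 give, respectively,
$$\|\phi|_V\|_L^2\le2\|\phi\|_{\hat L}^2,\qquad\|J\chi\|_{\hat L}^2\lesssim\|\chi\|_L^2.\tag{3}$$
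Both hold for each $H_z$ separately, so they survive deleting any set of leftover edges from both sides. The first also shows that $\hat M$ is positive definite.

Call a Laplacian $L'$ *admissible* if $\hat L/2\preceq L'\preceq2\hat L$. For such an $L'$, consider the walk of $M'=M_0+L'$. Let $z_x$ be its first position in $Z\cup\{\bot\}$ when started at $x$. We take these variables independent for different $x$.

**Lemma 3.6.** *For admissible $L'$ and every $\phi$ on $V\cup Z$,*
$$\sum_{y\in V}d_y\,\mathbb E(\phi(y)-\phi(z_y))^2\lesssim\|\phi\|_{M'}^2.$$

**A HIERARCHY OF SINKS.** Consider a chain $Z=T_0\supseteq T_1\supseteq\dots\supseteq T_q=\emptyset$. For $a\in Z$, let $T(a)$ be the first set in the chain that omits $a$. In the network $M'$, define
$$\phi_a=\Gamma_{T(a)}e_a,\qquad u_a=M'\phi_a=e_a-h_{a,T(a)}.$$
The function $\phi_a$ is harmonic on $V$, so $\phi_a(x)=\mathbb E\phi_a(z_x)$. Let $P_a(z)$ be the probability that the walk from $a$ visits $z$ strictly before $T(a)\cup\{\bot\}$. In particular, $P_a(a)=1$.

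**Lemma 3.7.** *For every admissible $L'$ there is a chain with $q=O(\log n)$ such that*
$$\sum_{a,z\in Z}P_a(z)\lesssim N,\qquad\sum_{a\in Z}\sum_{xy}c_{xy}\,\mathbb E|\phi_a(z_x)-\phi_a(z_y)|\lesssim N.$$
*The inner sum is over the edges of $L+L'$, with their conductances $c_{xy}$.*

The short chain is what prevents errors from accumulating. Repeatedly substituting $e_a=u_a+h_{a,T(a)}$ gives, for each $z\in Z$,
$$e_z=\sum_a\beta_{za}u_a,\qquad\beta_{za}\ge0,\quad\sum_a\beta_{za}\le q.\tag{4}$$
This uses only that $e_a-u_a$ is a subprobability vector on $T(a)$.

### 3.5 The Encoding

We first encode the interactions between centers.

**Lemma 3.8.** *Given $M_0$, $\tilde O(n)$ bits determine every $Q(z,z')=\mu_z^\top\Gamma\mu_{z'}$ within $\tilde O(1/k^2)$.*

*Sketch.* Apply Lemma 3.7 to a sparsified star network that the decoder knows. Its potentials have total energy $\tilde O(n/k^2)$ on the unknown edges. A sampled iterative solver then estimates the matrix $[u_a^\top Qu_b]$ with Frobenius error $\tilde O(\sqrt n/k^2)$. Correct the $n$ worst entries and use (4).

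Next we attach the nodes to the centers.

**Lemma 3.9.** *There are subprobability mixtures $\nu_x$ of the vectors $\mu_z$ such that $r_x=p_x-\nu_x$ satisfies $\|r_x\|_\Gamma^2\lesssim1/k^2$ for every $x\in V$. Given $M_0$, $\tilde O(n)$ bits determine the mixture weights exactly and every $r_x^\top\Gamma\mu_z$ within $\tilde O(1/k^2)$.*

*Sketch.* Apply Lemma 3.7 to the exact star network, whose potentials are close to the true ones. The decoder does not know this network, but it can recover the vectors $u_a$ accurately enough from $Q$. In that basis, the required table has only $\tilde O(n)$ significant entries.

Full proofs of Lemmas 3.5–3.9 and Theorem 3.3 are in the appendix.

*Proof of Theorem 3.4.* Expand
$$p_x^\top\Gamma p_y=r_x^\top\Gamma r_y+r_x^\top\Gamma\nu_y+\nu_x^\top\Gamma r_y+\nu_x^\top\Gamma\nu_y.$$
The first term has magnitude $\tilde O(1/k^2)$ by Cauchy–Schwarz, and we drop it. Lemma 3.9 supplies the middle terms and Lemma 3.8 the last. Now apply (2). $\square$

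## 4 Results

The table compares the guarantees at degree threshold $k$, for $\alpha\le1/2$.

| Representation | Storage | Error in $g_\alpha$ |
|---|---|---|
| Sink nodes [15] | $m_k$ edges | $1/k$, at non-sink targets |
| Sink edges (Lemma 3.1) | $2m_k$ edges and the degrees | $16/k^2$ |
| Theorem 3.3 | $2m_k$ edges and $\tilde O(n)$ bits | $\tilde O(\alpha/k^2)$ |
| Any summary of $k$-regular graphs | must identify the graph | below $\alpha/(16k^2)$ |

**OPTIMAL SUMMARY SIZE.** Choosing $k$ to match the desired error gives the worst-case bounds.

**Corollary 4.1.** *Let $n\ge14$, $0<\alpha\le1/2$ and $0<\eta\le1/200$. The optimal worst-case summary size is $\tilde\Theta(\min\{n^2,n/\sqrt\eta\})$ bits for each of these tasks:*

1. *estimating all $g_\alpha(i,j)$ within $\epsilon=\alpha\eta$;*
2. *estimating all resistances of a connected graph within $\eta$.*

*Proof.* For the upper bound, either store the adjacency matrix or use Theorem 3.3 with a sufficiently large $k=\tilde O(\eta^{-1/2})$. Note that $m_k\le nk$.

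For the lower bound, take
$$k=\min\{\lfloor(17\eta)^{-1/2}\rfloor,\lfloor(n-2)/4\rfloor\}\ge3.$$
Apply Theorem 3.2 on $2k\lfloor(n-2)/(2k)\rfloor$ nodes, and put the remaining nodes on a path. For scores, leave the path as a separate component. For resistances, attach it by one edge. Neither choice changes the values between the original nodes. $\square$

**NEAREST NEIGHBORS AND HITTING TIMES.** Let $\delta=\tilde O(\alpha/k^2)$ be the error in Theorem 3.3. Ranking by decoded scores gives nearest-neighbor lists of every length with additive slack $2\delta$.

By [15, Theorem 3.5], the discounted hitting time from $i$ to $j$ is $\alpha^{-1}(1-g_\alpha(i,j)/g_\alpha(j,j))$. The ratio lies in $[0,1]$, and its denominator is at least $\alpha/\deg j$. Raise the decoded denominator to this value if necessary. The error in the hitting time is then at most
$$2\delta\deg j/\alpha^2=\tilde O(\deg j/(\alpha k^2)).$$
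The bound in [15] for a sink of degree $k$ is $\deg j/(\alpha^2k)$.

## 5 Conclusion

In simple unweighted undirected graphs, the error caused by forgetting the high-degree core can be reduced from $1/k$ to $\tilde O(\alpha/k^2)$, at a cost of nearly linearly many bits. Below a constant times $\alpha/k^2$, regular graphs permit no loss of information at all. The same threshold, without the factor $\alpha$, holds for effective resistances.

We have not optimized the logarithmic factors. Our decoder also reads the whole summary. How few page-faults a query can incur at this storage size remains open.

## 6 Appendix

When a function on $V\cup Z$ is paired with a vector on $V$, it is restricted to $V$.

**PROOF OF LEMMA 3.5.** Let $e(S)$ count the unused edges inside $S$. Let $v(S)=\sum_{y\in S}d_y$, always with the original degrees of $H$. Put $\ell=\log_2v(V)$ and $\gamma(S)=1+\log_2v(S)/\ell\in[1,2]$.

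While some set has $e(S)>v(S)/4$, choose a nonempty $S$ maximizing
$$\theta=\frac{e(S)}{v(S)\gamma(S)}.$$
Its unused internal edges form the next $H_z$. Note that $\theta>1/8$, and that the loop runs at least once.

For a nonempty proper subset $X\subset S$, maximality gives $e(S\setminus X)\le\theta v(S\setminus X)\gamma(S)$. Hence at least $\theta v(X)\gamma(S)$ edges of $H_z$ touch $X$.

Taking $X=\{y\}$ gives $d_{zy}\ge d_y/8$. So each node lies in at most eight subgraphs. Since $H$ is simple, each subgraph has more than $k/8$ nodes. This proves property 1 and the bound on $N$.

If $v(X)\le v(S)/2$, subtract $e(X)\le\theta v(X)\gamma(X)$. At least $v(X)/(8\ell)$ edges of $H_z$ then leave $X$. So $H_z$ has conductance at least $1/(8\ell)$, and Cheeger's inequality gives property 2.

At termination, take $f$ with $f^\top Df=1$. Let $m=\sum_{xy}\min(f_x^2,f_y^2)$, summed over leftover edges. Integrating $e(S)\le v(S)/4$ over the level sets of $f^2$ gives $m\le1/4$. The corresponding sum of maxima is at most $1-m$. By Cauchy–Schwarz,
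$$f^\top A'f\le2\sqrt{m(1-m)}\le\sqrt3/2<7/8.\qquad\square$$

**PROOF OF LEMMA 3.6.** The block of $\hat L$ on $V$ is $D-A'$. So the block of $L'$ on $V$ can be written as $2D-A''\succeq D/16$, where $A''$ is entrywise nonnegative and $A''\mathbf 1\le2D\mathbf 1$. By nonnegativity, $(2D)^{-1/2}A''(2D)^{-1/2}$ has norm at most $31/32$.

Put $K'=(M_0+2D)^{-1}$. Then $K'A''$ is substochastic, and $\|D^{1/2}K'A''D^{-1/2}\|\le31/32$. Consequently, in the network $M'$,
$$\Gamma_ZD\mathbf 1=\sum_{t\ge0}(K'A'')^tK'D\mathbf 1\le\sum_{t\ge0}\min\{1,n(31/32)^t\}\,\mathbf 1=O(\log n)\,\mathbf 1.\tag{5}$$

Write $\phi=\phi_0+f$, where $f(y)=\mathbb E\phi(z_y)$. The function $f$ is harmonic on $V$ and $\phi_0$ vanishes on $Z$, so they are $M'$-orthogonal. With $v(y)=\operatorname{Var}\phi(z_y)$, the sum to be bounded is
$$\sum_yd_y\phi_0(y)^2+\sum_yd_yv(y).$$
The first part is at most $16\|\phi_0\|_{M'}^2$.

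For the second, $v(y)=\mathbb Ef(z_y)^2-f(y)^2$ vanishes on $Z$. Harmonicity gives, for $y\in V$,
$$(M'v)(y)=\sum_xc'_{xy}(f(x)-f(y))^2,$$
where $c'$ denotes the conductances of $M'$, including those to $\bot$. These values are nonnegative and sum to at most $2\|f\|^2_{M'}$. Since $v=\Gamma_ZM'v$, inequality (5) gives $\sum_yd_yv(y)\lesssim\|f\|_{M'}^2$. $\square$

**PROOF OF LEMMA 3.7.** For unordered pairs of distinct nodes in $Z\cup\{\bot\}$, put
$$w(z,z')=\sum_{xy}c_{xy}\Pr[\{z_x,z_y\}=\{z,z'\}].$$
We have $L+L'\preceq5L'$, and each $y\in V$ has weighted degree at most $3d_y$ in $L+L'$. Split $\phi(z_x)-\phi(z_y)$ into three differences, through $x$ and $y$. Lemma 3.6 then gives
$$\sum w(z,z')(\phi(z)-\phi(z'))^2\lesssim\|\phi\|_{M'}^2.$$
This form has rank at most $N$. By (N4), $\sum w(z,z')R(z,z')\lesssim N$, with resistances taken in $M'$.

For $z\in Z$, let $\rho(z)=1+\sum_{z'}w(z,z')R(z,z')$. Its total is $\rho(Z)\lesssim N$. By (N3),
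$$|\phi_a(z)-\phi_a(z')|\le R(z,z')(P_a(z)+P_a(z')).$$
So both sums in the lemma are at most $\sum_{a,z\in Z}\rho(z)P_a(z)$. We bound this for a random chain.

Give each center $z$ an independent exponential clock of rate $\rho(z)$. Let $q=1+\lceil\log_2\rho(Z)\rceil$. For $1\le\ell<q$, let $T_\ell$ contain the centers whose clocks ring by time $2^{-\ell}$. Then $\Pr[a\in T_\ell]\le2^{-\ell}\rho(a)$, and this also holds for $\ell=0$.

The terms with $z=a$ contribute $\rho(Z)$. For the others, fix $a$, a level $\ell\le q-2$, and a trajectory from $a$. List the centers other than $a$ in order of first visit as $y_1,y_2,\dots$. The expected weight visited before the trajectory meets $T_{\ell+1}\setminus\{a\}$ is
$$\sum_i\rho(y_i)\exp\Big(-2^{-\ell-1}\sum_{j\le i}\rho(y_j)\Big)\le\int_0^\infty e^{-2^{-\ell-1}t}\,dt=2^{\ell+1}.$$
This weight is independent of the clock of $a$. For $\ell=q-1$, the same bound holds because $\rho(Z)\le2^\ell$.

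Thus the centers $a\in T_\ell\setminus T_{\ell+1}$ contribute at most $2\rho(Z)$ in expectation. Some chain therefore has total at most $(2q+1)\rho(Z)\lesssim N$. $\square$

**PROOF OF LEMMA 3.8.**

*Step 1: a known network.* In $\hat M$, assign each leftover edge $xy$ the number $\|h_{x,Z}-h_{y,Z}\|^2_{\hat M^{-1}}$. Consider the form
$$\phi\mapsto\sum_{xy\text{ leftover}}\big((h_{x,Z}-h_{y,Z})^\top\phi\big)^2.$$
It has rank at most $N$. It is bounded by the energy of the harmonic extension of $\phi|_Z$, and hence by $\|\phi\|^2_{\hat M}$. By (N4), the assigned numbers sum to at most $N$.

Store the set $B$ of edges whose number exceeds $1/k$. There are at most $Nk\le64n$ of them. By (N1) and $\Gamma_Z\preceq8D^{-1}$, every other leftover edge has resistance at most $17/k$ in $\hat M$. Star edges have resistance at most $8/k$.

Put $M_*=M_0+L_B$, which is known, and $L_*=L-L_B$. Store a sparsifier $\tilde L$ of $\hat L-L_B$. Then $L'=L_B+\tilde L$ is admissible and known. Store its chain from Lemma 3.7, so that the decoder can compute every $\phi_a$ and $u_a$.

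Each edge $xy$ of $\tilde L$ has resistance at most $34/k$ in $M'$. By (N3) and harmonicity,
$$(\phi_a(x)-\phi_a(y))^2\le\frac{34}k\,\mathbb E|\phi_a(z_x)-\phi_a(z_y)|.$$
Lemma 3.7 therefore gives $\sum_a\|\phi_a\|^2_{\tilde L}\lesssim N/k$.

*Step 2: comparison with the true network.* Let $\chi=\Gamma J^\top u_a-\phi_a|_V$. Using $u_a=(M_*+\tilde L)\phi_a$ and (3),
$$\|\chi\|_M^2=(J\chi)^\top\tilde L\phi_a-\chi^\top L_*\phi_a|_V\lesssim\|\chi\|_M\|\phi_a\|_{\tilde L}.$$
Let $U$ and $X_0$ be the known matrices with columns $J^\top u_a$ and $\phi_a|_V$. Put $X=\Gamma U$. The last display and (3) give
$$\tau:=\|X_0\|_{L_*}^2+\|X-X_0\|_M^2\lesssim N/k\lesssim n/k^2.$$
In particular, $\|X\|_{L_*}\le2\sqrt\tau$. Our target is $U^\top X=[u_a^\top Qu_b]_{a,b}$.

*Step 3: sampled iteration.* Store a sparsifier $L^\sharp$ of $L_*$, and put
$$C=(M_*+L^\sharp)^{-1},\qquad W=I-CM=C(L^\sharp-L_*).$$
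Then $C\preceq\frac54M^{-1}$, $\ W^\top M=MW$, and $\|Wv\|_M\le\frac14\|v\|_{L_*}$ for every $v$.

For $0\le j<t=\lceil\log_2n\rceil$, the decoder computes
$$X_{j+1}=X_j+C\big(U-(M_*+L_j)X_j\big),$$
where $L_j$ is a stored reweighted subgraph of $L_*$, chosen as follows.

If $\|X_j\|_{L_*}=0$, take $L_j=0$. Otherwise, keep each edge $xy$ independently with probability
$$\min\Big\{1,\ n^{-2}+64n\,\frac{\|X_j^\top(e_x-e_y)\|^2}{\|X_j\|_{L_*}^2}\Big\},$$
rounded up to a power of two, and give it the reciprocal weight. The expected number of edges is $O(n)$, and each takes $O(\log n)$ bits. Summing variances gives, for every fixed $Y$,
$$\mathbb E\|Y^\top(L_j-L_*)X_j\|_F^2\le\frac{\|Y\|_{L_*}^2\|X_j\|_{L_*}^2}{64n}.$$

Define $Y_j=(I-W)W^{t-1-j}X$. By Markov's inequality, some outcome has $O(n)$ edges and satisfies
$$\|Y^\top(L_j-L_*)X_j\|_F\le\frac{\|Y\|_{L_*}\|X_j\|_{L_*}}{4\sqrt n}\qquad\text{for }Y=Y_j\text{ and }Y=M^{-1/2}.\tag{6}$$
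Store such an outcome.

The error $E_j=X_j-X$ obeys
$$E_{j+1}=WE_j-C(L_j-L_*)X_j.$$
Since $\|M^{-1/2}\|_{L_*}^2\le n$, inequality (6) gives
$$\|E_{j+1}\|_M\le\tfrac14\|E_j\|_M+\tfrac5{16}\|X_j\|_{L_*}.$$
By induction, $\|E_j\|_M\le2\sqrt\tau$ and $\|X_j\|_{L_*}\le4\sqrt\tau$. Unrolling the recurrence,
$$U^\top E_t=(W^tX)^\top ME_0-\sum_{j<t}Y_j^\top(L_j-L_*)X_j.$$
The first term has Frobenius norm at most $2\cdot4^{-t}\tau$. Also $\|Y_j\|_{L_*}\le3\cdot4^{-(t-1-j)}\sqrt\tau$. So (6) gives
$$\|U^\top E_t\|_F=O(\tau/\sqrt n)\lesssim\sqrt n/k^2.$$

*Step 4: correction.* Store the $n$ entries of $U^\top E_t$ of largest magnitude (all of them if there are fewer), rounded to multiples of $1/k^2$. Every other entry has magnitude $\tilde O(1/k^2)$. The decoder now knows each $u_a^\top Qu_b$ within $\tilde O(1/k^2)$. Applying (4) on both sides recovers $Q$ and multiplies the error by at most $q^2$. $\square$

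**PROOF OF LEMMA 3.9.** In this proof $L'=\hat L$. Store its chain from Lemma 3.7, and let $\phi_a,u_a,P_a,z_x$ refer to $\hat M$ and this chain. Put $\kappa_a=\sum_zP_a(z)\ge1$, so that $\sum_a\kappa_a\lesssim N$.

At a center $z$, the equation $\hat M\phi_a=u_a$ reads $\mathrm{vol}_z(\phi_a(z)-\mu_z^\top\phi_a)=u_a(z)$. Hence
$$|\phi_a(z)-\mu_z^\top\phi_a|\le64/k^2.\tag{7}$$

*Step 1: star potentials are nearly correct.* Put $\psi_a=\Gamma J^\top u_a-\phi_a|_V$. We claim that
$$\|\psi_a\|_M^2\lesssim\kappa_a/k^2.\tag{8}$$

Let $D_z,A_z$ be the degree and adjacency matrices of $H_z$. For a test function $\chi$, define $\chi_z=\chi-\mu_z^\top\chi$ and $f_z=\phi_a-\phi_a(z)$ on the nodes of $H_z$. The star contributes $\chi_z^\top D_zf_z$ to $(J\chi)^\top\hat L\phi_a$. The subgraph $H_z$ contributes $\chi_z^\top(D_z-A_z)f_z$ to $\chi^\top L\phi_a|_V$. Therefore
$$\chi^\top M\psi_a=(J\chi)^\top\hat L\phi_a-\chi^\top L\phi_a|_V=\sum_z\chi_z^\top A_zf_z.$$

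Since $H_z$ is simple with minimum degree at least $k/8$,
$$\|D_z^{-1/2}A_ze_y\|^2\le8d_{zy}/k\le(8d_{zy}/k)^2.$$
Thus $\|D_z^{-1/2}A_zf_z\|\le8I_z/k$, where $I_z=\sum_yd_{zy}|f_z(y)|$ is the total absolute current on the star.

If $z\in T(a)$, all this current flows into $z$, so $I_z=h_{a,T(a)}(z)$. Otherwise, (N2) gives
$$\phi_a=\Gamma_{T(a)\cup\{z\}}e_a+P_a(z)\Gamma_{T(a)}e_z.$$
On the star, the first term sends current only into $z$ and the second only out of $z$. Each sends at most $P_a(z)$ in total, so $I_z\le2P_a(z)$.

It follows that $\sum_zI_z^2\le5\kappa_a$. Cauchy–Schwarz and property 2 of Lemma 3.5 now give $\chi^\top M\psi_a\lesssim\|\chi\|_M\sqrt{\kappa_a}/k$. Taking $\chi=\psi_a$ proves (8).

*Step 2: recovering the vectors $u_a$.* Let $\tilde Q$ be the estimate from Lemma 3.8, with entrywise error $\delta\lesssim1/k^2$. The decoder minimizes $(e_a-h)^\top\tilde Q(e_a-h)$ over subprobability vectors $h$ on $T(a)$, breaking ties lexicographically. It sets $\tilde u_a=e_a-h$.

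Put $w=\tilde u_a-u_a$. This vector is supported on $T(a)$, and $\|w\|_1\le2$. Since $u_a$ is a candidate in the minimization, $\tilde u_a^\top Q\tilde u_a\le u_a^\top Qu_a+8\delta$. Hence
$$w^\top Qw\le8\delta+2|w^\top Qu_a|.$$
Because $\phi_a$ vanishes on $T(a)$, inequality (7) gives
$$|w^\top Qu_a|=|(J^\top w)^\top(\phi_a|_V+\psi_a)|\le128/k^2+\sqrt{w^\top Qw}\,\|\psi_a\|_M.$$
With (8), these imply $w^\top Qw\lesssim\kappa_a/k^2$.

Define $\tilde\psi_a=\Gamma J^\top\tilde u_a-\phi_a|_V=\psi_a+\Gamma J^\top w$. Since $\|\Gamma J^\top w\|_M^2=w^\top Qw$,
$$\sum_a\|\tilde\psi_a\|_M^2\lesssim N/k^2.\tag{9}$$

*Step 3: choosing the mixtures.* For $x\in V$, choose $y\sim p_x$. Let $\zeta_x$ be the first position in $Z\cup\{\bot\}$ of a fresh walk from $y$. Put $\xi_x=p_x-\mu_{\zeta_x}$, with $\mu_\bot=0$. For any $\chi$,
$$\xi_x^\top\chi=\big(p_x^\top\chi-\chi(y)\big)+\big((J\chi)(y)-(J\chi)(\zeta_x)\big).$$

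The first bracket has mean zero. For the second, use Cauchy–Schwarz with $\sum_yp_x(y)^2/d_y\le1/k^2$, followed by Lemma 3.6 and (3). This gives $|\mathbb E\xi_x^\top\chi|\lesssim\|\chi\|_M/k$, that is,
$$\|\mathbb E\xi_x\|_\Gamma^2\lesssim1/k^2.\tag{10}$$

The first bracket has second moment at most $d_x^{-1}\sum_{y\sim x}(\chi(y)-\chi(x))^2$. Also $\sum_xp_x(y)\le d_y/k$. So Lemma 3.6 and (3) give
$$\sum_x\mathbb E(\xi_x^\top\chi)^2\lesssim\|\chi\|_M^2/k.\tag{11}$$

Let $v_x=\mathbb E\|\xi_x-\mathbb E\xi_x\|_\Gamma^2$. The covariance matrices of the $\xi_x$ have ranges in the span of the $N$ vectors $\mu_z$. Hence (11) and (N4) give $\sum_xv_x\lesssim N/k$.

Let $\nu_x$ be the average of $1+\lfloor k^2v_x\rfloor$ independent copies of $\mu_{\zeta_x}$. There are $\tilde O(n+Nk)=\tilde O(n)$ samples in all, and we store their names. By (10), $\mathbb E\|r_x\|_\Gamma^2\lesssim1/k^2$.

For each $x$ separately, condition on $\|r_x\|_\Gamma^2$ being at most twice its mean. This gives the norm bound in the lemma. The event has probability at least $1/2$, so by Jensen's inequality the conditioned vector satisfies
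$$\mathbb E\Phi(r_x)\le2\,\mathbb E\Phi(\xi_x)\quad\text{for every nonnegative convex }\Phi.\tag{12}$$

*Step 4: a sparse table.* Consider the entries
$$r_x^\top\Gamma J^\top\tilde u_a=r_x^\top\phi_a+r_x^\top\tilde\psi_a.$$
By (9), (11) and (12),
$$\mathbb E\sum_{x,a}k^4(r_x^\top\tilde\psi_a)^2\lesssim Nk\lesssim n.\tag{13}$$

Harmonicity gives $p_x^\top\phi_a=\mathbb E\phi_a(\zeta_x)$. Together with (7), this yields
$$\mathbb E\big(|\xi_x^\top\phi_a|-64/k^2\big)_+\le\mathbb E|\phi_a(\zeta_x)-\mathbb E\phi_a(\zeta_x)|\le\frac2{d_x}\sum_{y\sim x}\mathbb E|\phi_a(z_y)-\phi_a(z_x)|.$$
The last step applies $\mathbb E|Y-\mathbb EY|\le2\mathbb E|Y-c|$ with the independent value $c=\phi_a(z_x)$. Lemma 3.7 and (12) now give
$$\mathbb E\sum_{x,a}k^2\big(|r_x^\top\phi_a|-64/k^2\big)_+\lesssim Nk\lesssim n.\tag{14}$$

Fix an outcome in which the sums in (13) and (14) total $\tilde O(n)$. Every table entry of magnitude above $66/k^2$ contributes at least one to this total. So there are $\tilde O(n)$ such entries, each of magnitude $\tilde O(n)$. Store them rounded to multiples of $1/k^2$, and read all others as zero.

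Finally, (4) holds for the known vectors $\tilde u_a$. It gives every $r_x^\top\Gamma\mu_z$ within $66q/k^2$. $\square$

**PROOF OF THEOREM 3.3.** Take the core $H$ of section 3.1. Store its node set, the at most $2m_k$ edges outside it, and the degrees and components of $G$. If $H$ is empty, this is the whole graph. Otherwise $k\le4n$.

For any fixed $s>0$, the matrix $M_0=L_G-L+sD_G$ is known. So Theorem 3.4 encodes $\Gamma^{(s)}=(L_G+sD_G)^{-1}$ within $\tilde O(1/k^2)$. It remains to show that $O(\log^2n)$ values of $s$ suffice for all $s\in(0,1]$.

The spectral decomposition of the normalized Laplacian gives
$$\Gamma^{(s)}(i,j)=\frac{c_{ij}}s+\sum_l\frac{b_l}{\lambda_l+s},\qquad c_{ij}+\sum_l|b_l|\le1.$$
Here $c_{ij}$ is the reciprocal of the volume of the component containing $i$ and $j$, or zero if they lie in different components. Each nonzero eigenvalue is at least the reciprocal of its component's diameter times its volume [3]. Thus $\lambda_l\ge n^{-3}$.

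Let $s_0\in[n^{-8}/2,n^{-8}]$ be a power of two. On each dyadic interval $[\sigma,2\sigma]\subseteq[s_0,1]$, apply Theorem 3.4 at the $t$ Chebyshev nodes $s_1,\dots,s_t$, and interpolate. For $\lambda\ge0$, the interpolation error of $1/(\lambda+s)$ is
$$\frac1{\lambda+s}\prod_{l=1}^t\frac{|s-s_l|}{\lambda+s_l}\le\frac{2\cdot4^{-t}}\sigma.$$
This is at most $n^{-2}$ for some $t=O(\log n)$. Errors at the nodes are amplified by the Lebesgue constant, which is $O(\log t)$.

For $s<s_0$, the function $\Gamma^{(s)}(i,j)-c_{ij}/s$ differs from its value at $s_0$ by at most $s_0n^6\le n^{-2}$, and $c_{ij}$ is known. So $\Gamma^{(s)}$ is determined within $\tilde O(1/k^2)$ throughout $(0,1]$.

The bound for scores follows from (1), since $s\le2\alpha$. For $i,j$ in the same component,
$$R(i,j)=\lim_{s\to0}(e_i-e_j)^\top\Gamma^{(s)}(e_i-e_j).$$
The terms in $1/s$ cancel, so evaluating at $s_0$ adds only $O(n^{-2})$ to the error. $\square$
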